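\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\gha}{\textup{ME-GHA}}
\newcommand{\envy}{\mathsf{envy}}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\Os}{\mathcal{O}^\star}
\newcommand{\prune}{\mathsf{prune}}
\newcommand{\Cand}{\mathsf{Candidates}}

\title{Minimum Envy Graphical House Allocation on a Tree Decomposition:\\ A Proof by One Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textsc{Minimum Envy Graphical House Allocation} (\gha), $n$ agents occupy the vertices of a social graph, and $n$ houses are to be distributed among them so that the total envy between neighbors is as small as possible. Inamdar, Jain and Pandey (2026) showed that, with $\ell$ types of houses and a tree decomposition of width $w$ at hand, the problem is solvable in time $\Os(\ell^{w}(1+n/\ell)^{2(\ell-1)})$ for arbitrary non-identical valuations.

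We give a short, self-contained proof of this theorem. It has no recurrence for the envy and no case analysis. Instead, one exchange argument shows that the lexicographically first optimal allocation is never lost when lists of partial allocations are pruned and merged. The same algorithm lowers their bounds for unrestricted $\ell$ from $\Os(4^n)$ to $\Os(3^n)$ on graphs of constant treewidth, and from $\Os(4^{n+o(n)})$ to $\Os(2^{n+o(n)})$ on planar graphs.
\end{abstract}

\section{Introduction}

House allocation, which goes back to Shapley and Scarf~\cite{SS74}, is the division problem in which every agent receives a single indivisible item. A standard test of fairness is whether some agent would rather have the house of another. Since people mostly compare themselves with those they know, Beynier et al.~\cite{Bey19} applied this test only along the edges of a \emph{social graph}.

Even such local envy can be unavoidable. Hosseini et al.~\cite{Hos23} therefore proposed to minimize its total amount, which is the problem \textsc{Minimum Envy Graphical House Allocation} (\gha). It is NP-hard on trees~\cite{Hos24}. It is also NP-hard with only two \emph{types} of houses, where houses of one type are interchangeable for every agent~\cite[Theorem~4.1]{IJP26}. Inamdar, Jain and Pandey~\cite[Theorem~4.2]{IJP26} proved that the two restrictions help when combined: for any constant number $\ell$ of types, \gha{} is fixed-parameter tractable in the treewidth $\tw$ of the social graph.

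\subsection{Our results and contributions}

We reprove their theorem, with the same running time $\Os(\ell^{\tw}(1+n/\ell)^{2(\ell-1)})$, for every $\ell\le n$ and all nonnegative rational valuations (Theorem~\ref{thm:tw}).\footnote{$\Os$ suppresses factors polynomial in the input size, of degree independent of $\ell$ and of the width. It absorbs the additional factor $n$ displayed in~\cite{IJP26}.} As in their proof, the time is counted from the point at which a tree decomposition of width $\tw$ is available. Finding one is a separate preprocessing step, which adds $2^{\mathcal O(\tw^3)}n$ time~\cite{Bod96} to either algorithm.

The original proof passes to a nice tree decomposition and defines a table of optimal values. It gives a rule for each of four kinds of nodes, and verifies the three recursive rules by two inequalities each. At join nodes it must subtract the houses and the envy that were counted twice. Two choices let us omit all of these steps.
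\begin{itemize}
\item \emph{We combine allocations, not their costs.} Two partial allocations are combined by taking their union, and envy is always evaluated from its definition. Nothing can be counted twice, so a single operation works on any tree decomposition.
\item \emph{We follow one allocation, not a table.} We only show that the pieces of one fixed optimal allocation survive. The other list members need not be optimal in any sense, and they are feasible by construction.
\end{itemize}
The correctness proof then reduces to one exchange (Lemma~\ref{lem:exchange}). As a by-product, counting the unions more carefully improves two exponential-time bounds of~\cite{IJP26}. Table~\ref{tab:summary} lists the results.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Setting} & \textbf{Inamdar et al.~\cite{IJP26}} & \textbf{This paper}\\
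\hline
$\ell$ types, decomposition of width $w$ at hand & $\Os(\ell^{w}(1+n/\ell)^{2(\ell-1)})$ & the same\\
Constant treewidth, any $\ell$ & $\Os(4^n)$ & $\Os(3^n)$\\
Planar graphs, any $\ell$ & $\Os(4^{n+o(n)})$ & $\Os(2^{n+o(n)})$\\
\hline
\end{tabular}
\caption{Running times for arbitrary nonnegative rational valuations.}
\label{tab:summary}
\end{table}

\subsection{Related work}

Treewidth and item types were combined earlier by Eiben et al.~\cite{Eib23} for envy-free allocation. With two types, \gha{} contains \textsc{Minimum Bisection}, for which tables indexed by a bag coloring and a counter are well known~\cite{JKLS05,HKS20}.

The shortest other route to the theorem that we know is algebraic. One records the houses used as a monomial and applies variable elimination~\cite{BB72,Dec99} to polynomials with $(\min,+)$ coefficients. Scott and Sorkin~\cite[Section~9]{SS09} give a treewidth algorithm of this kind over rings, and Baril et al.~\cite{BCL25} give one over semirings. Written in full, that route has to set up the semiring and the encoding, charge each edge and each agent to exactly one factor, prove that elimination preserves the value, and recover an allocation from that value. None of these steps occurs below.

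Our algorithm is still a dynamic program, and its ingredients are classical. The information by which we classify partial allocations is the table index of~\cite{IJP26}. Keeping one best representative of each class goes back at least to Bern, Lawler and Wong~\cite{BLW87}, and joining lists along a tree is familiar from Yannakakis's work on databases~\cite{Yan81}. Lemma~\ref{lem:exchange} is a form of Bellman's principle of optimality, with folklore lexicographic tie-breaking. What we contribute is the short proof obtained by putting these together. Our planar bound uses subsets in the manner of Held and Karp~\cite{HK62}. Bounds of the form $2^{n+o(n)}$ for related counting problems are due to Amini, Fomin and Saurabh~\cite{AFS12}.

\section{Preliminaries}

\begin{mdframed}
\textbf{Minimum Envy Graphical House Allocation} (\gha)\\[0.4em]
\textbf{Input:} A graph $G=(V,E)$ on $n$ agents, a set $H$ of $n$ houses, and valuations $\alpha_v\colon H\to\mathbb{Q}_{\ge0}$ for $v\in V$.\\[0.4em]
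\textbf{Output:} An \emph{allocation}, that is, a bijection $f\colon V\to H$, with the least possible value of
\[
\envy(f)=\sum_{uv\in E}\Bigl(\max\{\alpha_u(f(v))-\alpha_u(f(u)),0\}+\max\{\alpha_v(f(u))-\alpha_v(f(v)),0\}\Bigr).
\]
\end{mdframed}

The houses are partitioned into types $1,\dots,\ell$, with $m_j\ge1$ houses of type $j$, and every $\alpha_v$ is constant on each type. It is therefore enough to record the type that each agent receives.

\begin{definition}[Partial Allocation]
A \emph{partial allocation} on $U\subseteq V$ is a map $f\colon U\to[\ell]$ with $|f^{-1}(j)|\le m_j$ for all $j$. Its \emph{usage} is the vector $(|f^{-1}(j)|)_{j\in[\ell]}$, and $\envy(f)$ is the sum above taken over the edges of $G[U]$.
\end{definition}

Since $\sum_j m_j=n$, the partial allocations on $V$ are exactly the allocations, up to permuting houses of equal type. By the AM--GM inequality, the number of possible usages is at most
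\begin{equation}\label{eq:N}
N:=\prod_{j=1}^{\ell}(m_j+1)\le\Bigl(1+\frac n\ell\Bigr)^{\ell}.
\end{equation}

\begin{definition}[Best Allocation]
Fix an order of the agents. Of two distinct partial allocations on the same set, the \emph{better} one is the one with less envy or, in case of a tie, the lexicographically smaller one. This is a total order. Throughout, $\pi$ denotes the best allocation.
\end{definition}

\begin{definition}[Tree Decomposition and Treewidth]
A \emph{tree decomposition} of $G$ is a rooted tree with a \emph{bag} $B_t\subseteq V$ at each node $t$, such that each edge of $G$ lies within a bag, and the nodes whose bags contain a given agent form a nonempty connected set. Its \emph{width} is $\max_t|B_t|-1$, and the least possible width is the \emph{treewidth} $\tw$. We write $V_t$ for the union of the bags at and below $t$.
\end{definition}

Let $s$ be a child of $t$. By connectedness, an agent of $V_s\setminus B_t$ occurs only in bags at or below $s$. Since it shares a bag with each of its neighbors,
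\begin{equation}\label{eq:sep}
\text{every agent of $V_s\setminus B_t$ has all its neighbors in $V_s$.}
\end{equation}

\section{\gha{} for \texorpdfstring{$\ell$}{l} Types of Houses, with Treewidth as a Parameter}

For $B\subseteq V$, call two partial allocations on $U$ \emph{$B$-equivalent} if they have the same usage and agree on $U\cap B$. We need one auxiliary lemma.

\begin{lemma}[Exchange]\label{lem:exchange}
If every agent of $U\setminus B$ has all its neighbors in $U$, then $\pi|_U$ is the best member of its $B$-equivalence class.
\end{lemma}

\begin{proof}
Let $g$ be $B$-equivalent to $\pi|_U$, and obtain $\pi'$ from $\pi$ by overwriting it with $g$ on $U$. The usage is unchanged, so $\pi'$ is an allocation. Only agents of $U\setminus B$ change type, and all their edges lie in $G[U]$. Hence
\[
\envy(\pi')-\envy(\pi)=\envy(g)-\envy(\pi|_U).
\]
As $\pi'$ and $\pi$ agree outside $U$, they also compare lexicographically as $g$ and $\pi|_U$ do. So if $g$ were better than $\pi|_U$, then $\pi'$ would be better than $\pi$, which is impossible.
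\end{proof}

The case $w=\tw$ of the next statement is the theorem of Inamdar et al.

\begin{theorem}\label{thm:tw}
Given an instance of \gha{} with $\ell$ types of houses and a tree decomposition of its social graph of width $w$, an allocation of minimum envy can be found in time
\[
\Os\Bigl(\ell^{w}\cdot\bigl(1+\tfrac n\ell\bigr)^{2(\ell-1)}\Bigr).
\]
\end{theorem}

\begin{proof}
A \emph{list} is a set of partial allocations with a common domain. Let $\prune_B(L)$ retain, from each $B$-equivalence class, only its best member in the list $L$. Let $L\bowtie L'$ consist of all unions $f\cup g$, with $f\in L$ and $g\in L'$, that are partial allocations. In particular, $f$ and $g$ must agree wherever both are defined.

\medskip\noindent\textbf{Algorithm.}
Call the following procedure at the root, and output the best member of the returned list.
\begin{mdframed}
$\Cand(t)$:\\
\hspace*{1.5em}$L\gets$ all partial allocations on $B_t$\\
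\hspace*{1.5em}\textbf{for} each child $s$ of $t$ \textbf{do}\quad $L\gets\prune_{B_t}(L)\bowtie\prune_{B_t}(\Cand(s))$\\
\hspace*{1.5em}\textbf{return} $L$
\end{mdframed}

\medskip\noindent\textbf{Correctness.}
The domain of $L$ is the union of $B_t$ and the sets $V_s$ of the children processed so far, so the returned list has domain $V_t$. We claim that \emph{every list contains the restriction of $\pi$ to its domain}. The initial lists do. Pruning preserves this by Lemma~\ref{lem:exchange}, whose hypothesis holds for both pruned lists by~\eqref{eq:sep}. The operation $\bowtie$ preserves it because $\pi|_U\cup\pi|_{U'}=\pi|_{U\cup U'}$. Thus the list returned at the root consists of allocations and contains $\pi$, and the output is $\pi$.

\medskip\noindent\textbf{Running Time.}
The list $\prune_{B_t}(L)$ has at most $\ell^{w+1}N$ members. Each of them agrees on $V_s\cap B_t$ with at most $N$ members of the other pruned list, one per usage. So $\bowtie$ needs to try at most $\ell^{w+1}N^2$ pairs, and no list is ever longer than this. Sorting a list by the values on $B_t$ and then by usage lets us both prune it and look up the partners. This takes polynomial time per member, as does evaluating envy. There is one initial list per node and one merge per edge of the tree, so the total time is $\Os(\ell^{w+1}N^2)$. By~\eqref{eq:N}, this is the stated bound up to the polynomial factor $\ell(1+n/\ell)^2\le n(n+1)^2$.
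\end{proof}

\section{Exact Algorithms for \gha}

The proof above does not require different types to be valued differently. We may thus give each house its own type, so that $\ell=n$, a usage is a set of houses, and $N=2^n$. Substituting these values gives the bounds with base $4$ in~\cite[Corollaries~4.3 and~4.5]{IJP26}. We now count the pairs more carefully. The first corollary extends the $\Os(3^n)$ bound for trees in~\cite[Theorem~5.1]{IJP26}, using the same count of disjoint sets.

\begin{corollary}\label{cor:three}
Given a tree decomposition of width $w$, \gha{} can be solved in time $\Os(n^w3^n)$. On social graphs of constant treewidth it can be solved in time $\Os(3^n)$, with no decomposition supplied.
\end{corollary}

\begin{proof}
Consider one merge, and fix one of the at most $n^{w+1}$ maps $\beta\colon B_t\to H$. A member of either pruned list that agrees with $\beta$ is determined by the set of houses it assigns outside $B_t$. The two domains meet only inside $B_t$, so two members can be united only if these sets are disjoint. It suffices to run through the $3^n$ ordered pairs of disjoint sets for each $\beta$ and look up the corresponding members. This bounds both the length of the lists and the time by $\Os(n^w3^n)$. For constant treewidth, a decomposition of minimum width can be found in linear time~\cite{Bod96}.
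\end{proof}

A \emph{path decomposition} is a tree decomposition whose tree is a path.

\begin{corollary}\label{cor:two}
Given a path decomposition of width $p$, \gha{} can be solved in time $\Os(n^p2^n)$. On planar social graphs it can be solved in time $\Os(2^{n+\mathcal O(\sqrt n\log n)})$, with no decomposition supplied.
\end{corollary}

\begin{proof}
Root the path at one end. Each node has at most one child, so the first list in every merge has domain $B_t$ and at most $n^{p+1}$ members. Each member has at most $N=2^n$ partners, which gives the first bound.

In an $n$-vertex planar graph one can find, in linear time, $\mathcal O(\sqrt n)$ vertices whose removal leaves two mutually non-adjacent parts of at most $2n/3$ vertices each~\cite{LT79}. Construct path decompositions of the two parts recursively, concatenate them, and add the removed vertices to every bag. This takes polynomial time and gives width $\mathcal O\bigl(\sum_{i\ge0}\sqrt{(2/3)^in}\bigr)=\mathcal O(\sqrt n)$.
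\end{proof}

\section{Outlook}

We used nothing about envy except that it is a sum of easily computed edge costs, each depending only on the types given to the two endpoints. The results therefore hold for every objective of that form. We leave two questions. Can \gha{} on trees be solved in time $\Os(2^n)$ for arbitrary rational valuations? And for constant $\ell\ge2$, can the time $\Os(\ell^{\tw})$ be achieved from the graph alone, with all preprocessing included? Neither the proof in~\cite{IJP26} nor ours gives this.

\end{document}
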